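\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\erfc}{erfc}

\title{Ground state energies of the asymmetric Little model\\ without Gaussian comparison theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\vspace{0.1in}

Stojnic bounded the ground state energy of the asymmetric Little model from below by that of two Sherrington--Kirkpatrick (SK) models, and from above by an explicit quantity smaller than the replica symmetric estimate. He also bounded the minmax version of the model from below. His proofs rest on the Gaussian comparison theorems of Slepian and Gordon. We prove the same bounds by examining one fair sign at a time. The upper bound and the minmax bound come together from a single observation: if $K$ is an independent copy of the interaction matrix $H$, then in the coordinates $K\pm H$ the model decouples under a change of signs. This step is exact at every size and for every symmetric distribution of the interactions. The lower bound follows from the effect of one extra bond on the ground state and the central limit theorem.

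\vspace{0.2in}\noindent{\bf Index Terms: Little model; ground state energy; stochastic order.}

\section{Introduction}

The asymmetric Little model \cite{Little,BPR}, also called the bipartite SK model, has two groups of spins, $x\in\{\pm1\}^n$ and $y\in\{\pm1\}^m$, and the Hamiltonian
\[
\mathcal H(x,y)=\frac{y^THx}{\sqrt{mn}}.
\]
Here $H$ is an $m\times n$ matrix of independent standard normals, and we put $\alpha=m/n$. As $\beta\to\infty$, the free energy $\beta^{-1}\log\sum_{x,y}e^{\beta\mathcal H(x,y)}$ tends to the ground state energy. We study this quantity and its minmax analogue,
\[
\xi_+=\max_x\max_y\mathcal H(x,y),\qquad \xi_-=\min_x\max_y\mathcal H(x,y),
\]
which are called $\xi_p$ and $\xi_n$ in \cite{Sto13}. The reference point is the SK model. With independent standard normals $G_{ij}$, set
\[
S_k=\frac1{\sqrt2\,k}\max_{\sigma\in\{\pm1\}^k}\sum_{i,j=1}^kG_{ij}\sigma_i\sigma_j,
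\qquad
\xi_{SK}=\lim_{k\to\infty}\frac{\E S_k}{\sqrt k}\approx0.763 .
\]
The limit exists by \cite{GT}; we need this only to name the constant.

Brunetti, Parisi and Ritort \cite{BPR} predicted by replica methods that the Little model behaves like a rescaled SK model. In support of this, Stojnic \cite{Sto13} showed that $\xi_+/\sqrt n$ lies asymptotically between $(\sqrt\alpha+1)\xi_{SK}$ and an explicit number $U(\alpha)$, and that $\xi_-/\sqrt n$ is asymptotically at least an explicit number $L(\alpha)$. These results are Theorems \ref{thm:max} and \ref{thm:minmax} below. The bounds on $\xi_+$ were extended to multipartite models in \cite{Sto25}. The lower bound for $\alpha=1$ is also a case of a theorem of Bates and Sohn \cite{BS}. By much deeper methods, Chen, Issa and Mourrat \cite{CIM} have since identified the limiting free energy and confirmed the prediction for $\alpha=1$.

The proofs of these bounds known to us all use Gaussian interpolation, either directly or through the theorems of Slepian \cite{Slepian} and Gordon \cite{Gordon}. The shortest ones \cite{Sto13,Sto25} check covariance inequalities and quote those theorems. To prove the theorems in turn, one smooths the extremum, differentiates along a path of Gaussian processes, integrates by parts, checks the signs of the mixed second derivatives, and removes the smoothing. For binary spins all of this can be dropped. We use instead two short lemmas, each proved by comparing random variables that take two values, and the minmax problem needs no additional argument. Besides Jensen's and Markov's inequalities, we quote only the central limit theorem in a fixed dimension and, once, the Gaussian Poincar\'e inequality.

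Several ingredients are borrowed. The auxiliary problems we compare with, and the exponential moment calculation that turns the comparisons into $U$ and $L$, are those of \cite{Sto13}, which builds on \cite{Gordon}. The bond replacement and the equivalence relation in Lemma \ref{lem:bond} come from the treatment of MAX-CUT by Bayati, Gamarnik and Tetali \cite{BGT}. Lemma \ref{lem:sign} is a form of the classical principle that variables moving in the same direction have the smallest maximum (cf.\ \cite{Lehmann}). Its coordinatewise proof is in the manner of clutter percolation \cite{McD} and the contraction principle \cite[Theorem 4.12]{LT}. The step we have not seen elsewhere is the change of coordinates in Lemma \ref{lem:up}, which lets this principle replace both Slepian's and Gordon's theorem.

Section \ref{sec:max} treats $\xi_+$: first the SK lower bound, then the replica symmetric upper bound, then its improvement. Section \ref{sec:minmax} treats $\xi_-$, and Section \ref{sec:conc} comments on the scope of the method.

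\section{The max form}\label{sec:max}

Write $X\preceq Y$ if $\PP(X>t)\le\PP(Y>t)$ for all $t$. This gives $\E\psi(X)\le\E\psi(Y)$ for nondecreasing $\psi$. The relation is transitive, can be verified conditionally on other random variables, and passes to limits in distribution. All-ones vectors are denoted by $\one$.

\subsection{Lower-bounding the ground state energy}

Let $V$ be a finite set and let $G_{kl}$, $k,l\in V$, be independent standard normals. For a probability measure $\mu$ on $V\times V$ put
\[
M(\mu)=\max_{\sigma\in\{\pm1\}^V}\sum_{k,l\in V}\sqrt{\mu(k,l)}\,G_{kl}\,\sigma_k\sigma_l .
\]

\begin{lemma}\label{lem:bond}
If $\mu(C\times C)\le\nu(C\times C)$ for every $C\subseteq V$, then $M(\nu)\preceq M(\mu)$.
\end{lemma}

\begin{proof}
A \emph{$\mu$-bond} is the random function $\sigma\mapsto\eta\,\sigma_k\sigma_l$, where $(k,l)$ has law $\mu$ and $\eta$ is an independent fair sign. Fix a sum of bonds $f$, with maximum $T$. All values of $f$ are integers of the same parity, so $f\le T-2$ away from its maximizers. Adding a bond therefore changes the maximum to $T-1$ if the bond equals $-1$ at every maximizer of $f$, and to $T+1$ otherwise.

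Write $k\sim l$ if $\sigma_k\sigma_l$ is constant on the maximizers of $f$. This is an equivalence relation, since $\sigma_k\sigma_r=(\sigma_k\sigma_l)(\sigma_l\sigma_r)$. The maximum drops exactly when $k\sim l$ and $\eta$ is opposite to that constant. For a $\mu$-bond this has probability $\frac12\sum_C\mu(C\times C)$, summed over the equivalence classes. By hypothesis a $\nu$-bond is at least as likely to cause a drop.

Now take $N$ independent $\nu$-bonds and replace them one at a time by independent $\mu$-bonds. Conditioning on the other $N-1$ bonds shows that each replacement increases the maximum of the sum in the order $\preceq$. The coefficient vector of a $\mu$-bond in $\R^{V\times V}$ is centered, with diagonal covariance matrix $\operatorname{diag}(\mu)$. Let $N\to\infty$ with $V$ fixed. By the central limit theorem and continuity of the maximum, $N^{-1/2}$ times the maximum of a sum of $N$ $\mu$-bonds tends in distribution to $M(\mu)$. The same holds for $\nu$, and the lemma follows.
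\end{proof}

Let $V$ be the disjoint union of sets $I$ and $J$ of sizes $m$ and $n$. Take $\mu$ uniform on $I\times J$, and let $\nu$ be the average of the uniform measures on $I\times I$ and $J\times J$. If $C$ contains a fraction $p$ of $I$ and a fraction $q$ of $J$, then
\[
\mu(C\times C)=pq\le\tfrac12(p^2+q^2)=\nu(C\times C).
\]
Here $M(\mu)$ has the law of $\xi_+$, and $M(\nu)$ splits into two independent SK problems. Hence
\begin{equation}\label{eq:low}
S_m+S_n\preceq\xi_+\qquad\text{(independent summands).}
\end{equation}

\subsection{Upper-bounding the ground state energy}

For $s\in\{\pm1\}^d$ and $w\in\R^d$, let $sw$ denote the coordinatewise product.

\begin{lemma}\label{lem:sign}
Let $W$ be a random vector in $\R^d$ whose law is unchanged when any one coordinate is negated. For each $x$ in a finite set, let $F_x:\R^d\to\R$ be continuous and nondecreasing in every coordinate, and let $s_x\in\{\pm1\}^d$. Then
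\[
\max_xF_x(W)\preceq\max_xF_x(s_xW),\qquad
\min_xF_x(W)\succeq\min_xF_x(s_xW).
\]
\end{lemma}

\begin{proof}
We may write $W_r=\eta_r|W_r|$, with fair signs $\eta_r$ independent of each other and of the absolute values. Insert the factors $s_x$ one coordinate at a time, for all $x$ at once. At step $r$, condition on everything except $\eta_r$. Each $F_x$ then has two possible values $a_x\le b_x$, taken when its $r$th argument is $-|W_r|$ and $|W_r|$ respectively.

Before the step, the two equally likely lists of values are $(a_x)$ and $(b_x)$. The step exchanges $a_x$ and $b_x$ between the lists for some of the $x$. Both new lists have maximum at least $\max_xa_x$, and one has maximum $\max_xb_x$. So the maximum increases in the order $\preceq$. Likewise both have minimum at most $\min_xb_x$, and one has minimum $\min_xa_x$. So the minimum decreases.
\end{proof}

From now on $z$ is a standard normal independent of $H$, and $g\in\R^m$, $h\in\R^n$ are standard normal vectors independent of each other.

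\begin{lemma}\label{lem:up}
$\displaystyle \xi_++z\preceq\frac{\|g\|_1}{\sqrt m}+\frac{\|h\|_1}{\sqrt n}$.
\end{lemma}

\begin{proof}
Let $K$ be an independent copy of $H$, and let $W=(K+H,\,K-H)\in\R^{2mn}$. The coordinates of $W$ are independent centered normals. For $x\in\{\pm1\}^n$ define
\begin{equation}\label{eq:before}
F_x(W)=\max_y\sum_{i,j}\bigl(K_{ij}+y_ix_jH_{ij}\bigr)=\one^TK\one+\max_yy^THx .
\end{equation}
Since $y_ix_j=\pm1$, every summand is a coordinate of $W$, so $F_x$ is nondecreasing. Let $s_x$ multiply the $j$th columns of $K+H$ and $K-H$ by $x_j$, for each $j$. This multiplies $K_{ij}$ and $H_{ij}$ by $x_j$. As $x_j^2=1$,
\begin{equation}\label{eq:after}
F_x(s_xW)=\max_y\sum_{i,j}\bigl(x_jK_{ij}+y_iH_{ij}\bigr)=\one^TKx+\|H\one\|_1 .
\end{equation}
The first half of Lemma \ref{lem:sign} now reads
\begin{equation}\label{eq:maxraw}
\sqrt{mn}\,\xi_++\one^TK\one\preceq\|H\one\|_1+\|K^T\one\|_1 .
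\end{equation}
Divide by $\sqrt{mn}$ and take $z=\one^TK\one/\sqrt{mn}$, $g=H\one/\sqrt n$ and $h=K^T\one/\sqrt m$.
\end{proof}

Taking expectations gives the replica symmetric bound $\E\xi_+/\sqrt n\le(\sqrt\alpha+1)\sqrt{2/\pi}$.

\subsection{Lowering the upper bound}

Following \cite{Sto13}, we take exponential moments instead. Completing the square gives, for all real $t$,
\begin{equation}\label{eq:mgf}
\E e^{t|z|}=e^{t^2/2}\erfc(-t/\sqrt2).
\end{equation}
For $c>0$, Lemma \ref{lem:up} with $\psi(t)=e^{c\sqrt n\,t}$ yields
\begin{equation}\label{eq:expmax}
\E e^{c\sqrt n\,\xi_+}\le e^{-nc^2/2}\bigl(\E e^{c|z|}\bigr)^n\bigl(\E e^{c|z|/\sqrt\alpha}\bigr)^m=e^{nc\,u(c)},
\end{equation}
where
\[
u(c)=\frac c2+\frac1c\log\erfc\Bigl(-\frac c{\sqrt2}\Bigr)+\frac\alpha c\log\erfc\Bigl(-\frac c{\sqrt{2\alpha}}\Bigr).
\]
The next theorem collects the results of this section, which are Lemmas 3, 6 and 8 of \cite{Sto13}.

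\begin{theorem}\label{thm:max}
Let $U(\alpha)=\inf_{c>0}u(c)$. For all $m,n\ge1$ and $c,\epsilon>0$,
\begin{equation}\label{eq:t1a}
\frac{\E\xi_+}{\sqrt n}\le U(\alpha)\le(\sqrt\alpha+1)\sqrt{\frac2\pi},
\qquad
\PP\Bigl(\frac{\xi_+}{\sqrt n}\ge u(c)+\epsilon\Bigr)\le e^{-c\epsilon n}.
\end{equation}
As $n\to\infty$ with $\alpha$ and $\epsilon$ fixed,
\begin{equation}\label{eq:t1b}
\liminf\frac{\E\xi_+}{\sqrt n}\ge(\sqrt\alpha+1)\xi_{SK},
\qquad
\PP\Bigl((\sqrt\alpha+1)\xi_{SK}-\epsilon\le\frac{\xi_+}{\sqrt n}\le U(\alpha)+\epsilon\Bigr)\to1 .
\end{equation}
\end{theorem}

\begin{proof}
For \eqref{eq:t1a}, apply Jensen's and Markov's inequalities to \eqref{eq:expmax}, and note that $u(c)\to(\sqrt\alpha+1)\sqrt{2/\pi}$ as $c\downarrow0$. The first claim of \eqref{eq:t1b} follows by taking expectations in \eqref{eq:low}. The upper half of the second claim follows from \eqref{eq:t1a}, with $c$ chosen so that $u(c)<U(\alpha)+\epsilon$. For the lower half, the Gaussian Poincar\'e inequality says that a $1$-Lipschitz function of a standard normal vector has variance at most $1$. It applies to $\xi_+$, which is a maximum of linear functions of $H$ with unit coefficient vectors. Chebyshev's inequality and the first claim finish the proof.
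\end{proof}

For $\alpha=1$, the choice $c=0.82$ gives $u(c)\approx2\times0.7688$. The lower bound is $2\xi_{SK}\approx2\times0.763$.

\section{The minmax form}\label{sec:minmax}

\subsection{Lower-bounding the minmax energy}

\begin{lemma}\label{lem:down}
$\displaystyle \xi_-+z\succeq\frac{\|g\|_1}{\sqrt m}-\frac{\|h\|_1}{\sqrt n}$.
\end{lemma}

\begin{proof}
The second half of Lemma \ref{lem:sign}, applied to \eqref{eq:before} and \eqref{eq:after}, reads
\begin{equation}\label{eq:minraw}
\sqrt{mn}\,\xi_-+\one^TK\one\succeq\|H\one\|_1-\|K^T\one\|_1 .
\end{equation}
Divide by $\sqrt{mn}$ as before.
\end{proof}

Taking expectations gives $\E\xi_-/\sqrt n\ge(\sqrt\alpha-1)\sqrt{2/\pi}$.

\subsection{Lifting the lower bound}

For $c>0$, apply the decreasing function $t\mapsto e^{-c\sqrt n\,t}$ to Lemma \ref{lem:down}. By \eqref{eq:mgf},
\begin{equation}\label{eq:expmin}
\E e^{-c\sqrt n\,\xi_-}\le e^{-nc^2/2}\bigl(\E e^{c|z|}\bigr)^n\bigl(\E e^{-c|z|/\sqrt\alpha}\bigr)^m=e^{-nc\,\ell(c)},
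\end{equation}
where
\[
\ell(c)=-\frac c2-\frac1c\log\erfc\Bigl(-\frac c{\sqrt2}\Bigr)-\frac\alpha c\log\erfc\Bigl(\frac c{\sqrt{2\alpha}}\Bigr).
\]
This gives the results of Lemmas 11 and 13 of \cite{Sto13}.

\begin{theorem}\label{thm:minmax}
Let $L(\alpha)=\sup_{c>0}\ell(c)$. For all $m,n\ge1$ and $c,\epsilon>0$,
\[
\frac{\E\xi_-}{\sqrt n}\ge L(\alpha)\ge(\sqrt\alpha-1)\sqrt{\frac2\pi},
\qquad
\PP\Bigl(\frac{\xi_-}{\sqrt n}\le\ell(c)-\epsilon\Bigr)\le e^{-c\epsilon n}.
\]
In particular, $\PP(\xi_-/\sqrt n\ge L(\alpha)-\epsilon)\to1$ as $n\to\infty$ with $\alpha$ and $\epsilon$ fixed.
\end{theorem}

\begin{proof}
Apply Jensen's and Markov's inequalities to \eqref{eq:expmin}, and note that $\ell(c)\to(\sqrt\alpha-1)\sqrt{2/\pi}$ as $c\downarrow0$. For the last claim choose $c$ with $\ell(c)>L(\alpha)-\epsilon$.
\end{proof}

For $\alpha=1$, the choice $c=3.62$ gives $\ell(c)\approx0.24439$.

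\medskip\noindent{\bf Remark.} Our statements correct some slips of notation in \cite{Sto13}. The threshold in its Lemma 3 lacks a factor $\xi_{SK}$ in the first term. That lemma also writes $\lim$ without proving convergence, so we write $\liminf$. The probability statements in its Lemmas 8 and 13 are printed without the scaling $\sqrt n$ and the margin $\epsilon$. They are deduced there from concentration, and we have stated them with both, as that argument requires and as its Lemmas 3, 6 and 11 do. Our tail bounds also allow $\epsilon\to0$, provided $\epsilon n\to\infty$.

\section{Conclusion}\label{sec:conc}

The bounds of \cite{Sto13} follow from two elementary facts. One extra bond lowers the ground state energy only if the relative sign of its endpoints is frozen. Exchanging entries between a smaller list and a larger one pushes the maximum up and the minimum down. The first fact gives the SK bound, and the second gives all the others.

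The method needs binary spins, whereas the Gaussian theorems apply to arbitrary subsets of spheres. In return, the second fact does not need Gaussian interactions. Suppose the entries of $H$ are i.i.d.\ with any symmetric law. Negating $K_{ij}-H_{ij}$ exchanges $H_{ij}$ and $K_{ij}$, and negating $K_{ij}+H_{ij}$ exchanges them and negates both. Neither operation changes the law of $W$, so Lemma \ref{lem:sign} still applies. Thus \eqref{eq:maxraw} and \eqref{eq:minraw} hold as written for all $m$ and $n$, in particular for the model with $\pm1$ interactions, with no universality argument.

\begin{thebibliography}{99}

\bibitem{BS} E.~Bates and Y.~Sohn. Balanced multi-species spin glasses. arXiv:2507.06522, 2025.

\bibitem{BGT} M.~Bayati, D.~Gamarnik, and P.~Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. \emph{Ann. Probab.}, 41:4080--4115, 2013. arXiv:0912.2444.

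\bibitem{BPR} R.~Brunetti, G.~Parisi, and F.~Ritort. Asymmetric Little spin-glass model. \emph{Phys. Rev. B}, 46:5339--5350, 1992.

\bibitem{CIM} H.-B.~Chen, V.~Issa, and J.-C.~Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem{GT} F.~Guerra and F.~L.~Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.}, 230:71--79, 2002.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Lehmann} E.~L.~Lehmann. Some concepts of dependence. \emph{Ann. Math. Statist.}, 37:1137--1153, 1966.

\bibitem{Little} W.~A.~Little. The existence of persistent states in the brain. \emph{Math. Biosci.}, 19:101--120, 1974.

\bibitem{McD} C.~McDiarmid. Clutter percolation and random graphs. \emph{Math. Programming Stud.}, 13:17--25, 1980.

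\bibitem{Slepian} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.}, 41:463--501, 1962.

\bibitem{Sto13} M.~Stojnic. Asymmetric Little model and its ground state energies. arXiv preprint, June 2013.

\bibitem{Sto25} M.~Stojnic. Ground state energies of multipartite $p$-spin models -- partially lifted RDT view. arXiv:2509.05916, 2025.

\end{thebibliography}

\end{document}
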